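# Jeffreys integrals of natural exponential families with a Shtarkov distribution diverge at most polylogarithmically

Claude

*Autonomous unpublished manuscript*

**Abstract.** A natural exponential family (NEF) may have a Shtarkov distribution although its Jeffreys integral diverges. We determine how fast this divergence can be on $\mathbb R^d$. If the Shtarkov distribution of an open parameter set exists, then the Jeffreys integral, cut off at radius $R$ and at distance $1/R$ from the boundary, is $O((\log R)^{d/2})$. For bounded parameter sets we refine this to a bound in terms of the tail of the Shtarkov distribution, and obtain an integral test for the existence of the Jeffreys distribution. Classes of infinitely divisible NEF's show that the exponent and the test are best possible. For bounded convex parameter sets, a stronger logarithmic tail condition gives Rissanen's formula for the minimax regret in every dimension.

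*Keywords:* Jeffreys prior; Logarithmic barrier; Natural exponential family; Regret; Shtarkov distribution; Variance function

## 1. Introduction

Universal codes for a statistical model are commonly built from either its Shtarkov (normalized maximum likelihood) distribution or its Jeffreys distribution. Each exists exactly when an associated integral is finite. Grünwald and Harremoës [4] found a *natural exponential family* (NEF) on the line for which only the first exists. Bar-Lev, Bshouty, Grünwald and Harremoës [1] then used *variance functions* (VF's) to construct many *infinitely divisible* (i.d.) families of this kind.

In these examples the Jeffreys integral only just diverges. It is observed in [1] that, provided certain limits exist, the VF must grow faster than $\mu^2$ but more slowly than every $\mu^{2+\varepsilon}$. In this note we ask whether more room is available in higher dimensions, where the boundary of the parameter set may be curved or have infinitely many faces.

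Let $A\subset\mathbb R^d$ be an open set of canonical parameters whose Shtarkov distribution exists. Let $J(A_R)$ be the Jeffreys integral over those points of $A$ that have norm at most $R$ and distance at least $1/R$ from the boundary. Let $\tau(u)$ be the Shtarkov probability that $\log|X|>u$, for a single observation $X$. We prove the following.

(a) For every such $A$, $J(A_R)=O((\log R)^{d/2})$.

(b) If $A$ is bounded, then $J(A_R)\le C\big(1+\int_1^{\log R}\sqrt{\tau(u)/u}\,du\big)^d$. In particular, a finite Shtarkov moment of $(\log^+|X|)^{1+\varepsilon}$ forces the Jeffreys distribution to exist.

(c) If $A$ is bounded and convex and $\int_1^\infty\sqrt{\tau(u)}\,du<\infty$, then Rissanen's formula for the minimax regret holds on all of $A$.

(d) For every prescribed tail bound $\tau_0(u)\ge u^{-2}$ decreasing to zero, some i.d. NEF attains the corresponding bound in (b), up to a constant and along a sequence $R\to\infty$.

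### Background

The logarithm of the Shtarkov integral is the minimax regret [3]. Rissanen's formula [7] expresses it asymptotically through the Jeffreys integral when the parameters are confined to a compact subset of the interior. What happens without this restriction is posed as an open problem in [3, Section 11.1]. For exponential families, Takeuchi and Barron [9] treat compact sets in every dimension and give a boundary modification in dimension one.

The result closest to (b) is [4, Theorem 3]; see also [5, Theorem 13]. It concerns a left-truncated NEF on the line whose parameter interval ends at zero. It states that the Jeffreys integral is finite if the generating density is $O(x^{-1-\alpha})$ for some $\alpha>0$. Result (b) replaces this power condition by a sharp logarithmic one, requires no density, and holds in every dimension. We know of no earlier bound of type (a) or (b) for $d\ge2$.

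Our main tool is a continuous, weighted version of an argument of Seidel [8]. To bound the number of vertices of a polytope, he sorts the edges at each vertex into those going up and those going down. We also borrow leverage scores and Dikin ellipsoids from the theory of barrier functions [6]. Integrals related to ours occur in the Funk geometry of a fixed polytope [2].

Section 2 formulates the problem and proves (a) and (b). Section 3 proves (c), and Section 4 constructs the classes in (d).

## 2. The problem and the main bound

Let $\nu$ be a positive Radon measure on $\mathbb R^d$, not concentrated on a hyperplane, with cumulant transform $k(\theta)=\log\int e^{\langle\theta,x\rangle}\nu(dx)$. Assume that $\Theta=\operatorname{int}\{k<\infty\}$ is nonempty. The NEF generated by $\nu$ consists of the laws $P_\theta$ with $\nu$-densities $p_\theta(x)=e^{\langle\theta,x\rangle-k(\theta)}$. For Borel $B\subset\Theta$, the Shtarkov and Jeffreys integrals are

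$$S_n(B)=\int\sup_{\theta\in B}\prod_{i=1}^np_\theta(x_i)\,d\nu^{\otimes n},\qquad J(B)=\int_B\sqrt{\det k''(\theta)}\,d\theta .$$

In terms of the VF $V$, the latter equals $\int_{k'(B)}(\det V(\mu))^{-1/2}d\mu$.

Fix a nonempty open set $A\subset\Theta$ and write $F=\sup_{\theta\in A}p_\theta$ and $S=S_1(A)$. When $S<\infty$, the Shtarkov distribution is $q=F\nu/S$. For $R\ge e$ put

$$A_R=\{\theta\in A:\ |\theta|\le R,\ \operatorname{dist}(\theta,\mathbb R^d\setminus A)\ge1/R\},$$

$$\tau(u)=q(|x|>e^u),\qquad \Psi_\tau(R)=1+\int_1^{\log R}\sqrt{\tau(u)/u}\,du .$$

The compact sets $A_R$ increase to $A$. Our question is how fast $J(A_R)$ can grow when $S<\infty$.

The criterion used in [1] for $S<\infty$ is that $k$ stays bounded at the boundary. For $d\ge2$, boundedness of $k$ does not give a logarithmic bound. Brownian motion subordinated by a tempered stable process has $k(\theta)=1-(1-|\theta|^2)^\alpha$ on the unit ball $A$. Here $\det k''\asymp(1-|\theta|)^{\alpha d-d-1}$, so that

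$$J(A_R)\asymp R^{(d-1-\alpha d)/2},\qquad 0<\alpha<1-1/d .$$

We therefore have to use the Shtarkov distribution itself. We shall regard it as a measure on positive affine functions of $\theta$, and we need three lemmas on such measures.

Let $K\subset\mathbb R^m$ be compact and convex, and let $r\ge1$. Denote by $\mathcal L(K,r)$ the set of affine functions $\ell$ with $\ell\ge1$ on $K$ and $\max_K\ell\le e^r\min_K\ell$. We write $|K|$ for volume, $\|Q\|$ for the mass of a measure, and $C_m$ for constants depending only on $m$.

**Lemma 1.** *Let $|K|>0$ and $\phi\in\mathbb R^m$. There is a partition of $K$ into at most $C_mr$ Borel sets with the following property. If $\theta$ lies in the piece $\Omega$ and $\ell\in\mathcal L(K,r)$ satisfies*

$$\ell(\eta)\le m\,\ell(\theta)\quad\text{for all }\eta\in K\text{ with }\langle\phi,\eta\rangle\le\langle\phi,\theta\rangle,\tag{1}$$

*then $\sup_\Omega\ell\le2\inf_\Omega\ell$.*

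**Proof.** Put $\varepsilon=e^{-r}$ and

$$K_\theta=(1-\varepsilon)\{\eta\in K:\langle\phi,\eta\rangle\le\langle\phi,\theta\rangle\}+\varepsilon K .$$

These convex subsets of $K$ are nested, $\theta\in K_\theta$, and $|K_\theta|\ge\varepsilon^m|K|$. Hence at most $C_mr$ of the Borel sets

$$U_j=\{\theta\in K:2^{-j-1}<|K_\theta|/|K|\le2^{-j}\},\qquad j\ge0,$$

are nonempty. For each nonempty one, let $W_j$ be the closure of $\bigcup_{\theta\in U_j}K_\theta$. It is convex, contains $U_j$, and has volume at most $2^{-j}|K|$. By John's theorem there are affine coordinates in which $W_j$ lies between concentric balls of radii $1$ and $m$. In these coordinates, cut $U_j$ into at most $C_m$ pieces of diameter at most $1/(9m(m+1))$.

Suppose that $\theta\in U_j$ and that (1) holds. On $K_\theta$ we have $\ell\le m\ell(\theta)+\varepsilon\max_K\ell\le(m+1)\ell(\theta)$. Let $w$ maximize $\ell$ on $W_j$ and put $s=1/(3m)$. The set $sw+(1-s)W_j$ fills at least two thirds of $W_j$, and $K_\theta$ fills at least half, so the two sets meet. On the first of them $\ell\ge s\ell(w)$. Thus $\ell(w)\le3m(m+1)\ell(\theta)$.

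In John's coordinates $|\nabla\ell|\le\ell(w)$. It follows that $|\ell-\ell(\theta)|\le\ell(\theta)/3$ on the piece containing $\theta$. $\square$

Fix $\beta\in\{1,2\}$ and finite measures $Q_i$ on $\mathcal L(K,r_i)$, $i=1,\dots,m$. For $T\subset\{1,\dots,m\}$ write $Q_T=\bigotimes_{i\in T}Q_i$, and write $\mathbf Q$ for the full product. Define

$$Y_\ell(\theta)=\frac{\nabla\ell}{\ell(\theta)^\beta},\qquad D=|\det(Y_{\ell_1},\dots,Y_{\ell_m})|,$$

$$M_T=\int D^2\,dQ_{T^c},\qquad \Delta=\int D^2\,d\mathbf Q .$$

Thus $\Delta$ depends on $\theta$ alone, and $M_T$ on $\theta$ and $(\ell_i)_{i\in T}$. If $|K|>0$, all these functions are bounded on $K$. If $|K|=0$, the next two lemmas are trivial. We set $0/0=0$.

Suppose that the $\ell_i$, $i\in T$, are fixed and that their gradients span a parallelotope of $|T|$-dimensional volume $\Gamma>0$. Use the coordinates $t_i=\ell_i(\theta)$, $i\in T$, together with Euclidean coordinates $\theta'$ on the resulting slices. Then $\Gamma\,d\theta=dt\,d\theta'$ and $D=\Gamma D'\prod_{i\in T}t_i^{-\beta}$, where $D'$ is formed from the restrictions of the other $\ell_i$ to the slice. For any Borel set $\mathcal E$ of tuples this gives

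$$\frac{\int 1_{\mathcal E}D^3\,dQ_{T^c}}{M_T}\,d\theta=\frac{\int 1_{\mathcal E}D'^3\,dQ_{T^c}}{\int D'^2\,dQ_{T^c}}\,d\theta'\prod_{i\in T}\frac{dt_i}{t_i^\beta}.\tag{2}$$

Restriction to a slice does not increase the numbers $r_i$.

**Lemma 2.** *Let $\phi\in\mathbb R^m$. Let $\mathcal E$ be the set of tuples with linearly independent gradients for which $\phi=\sum_i\lambda_i\nabla\ell_i$ with all $\lambda_i>0$. Then*

$$\int_K\frac{\int 1_{\mathcal E}D^3\,d\mathbf Q}{\Delta}\,d\theta\le C_m\,r_1\cdots r_m .$$

**Proof.** We use induction on $m$. For $m=0$ the left side is at most $1$, the empty determinant being $1$.

Split $K\times\mathcal E$ according to the index that maximizes $\lambda_i\ell_i(\theta)$. By symmetry it suffices to treat the part where this index is $1$. The function $\sum_i\lambda_i\ell_i$ differs from $\langle\phi,\cdot\rangle$ by a constant. For $\eta$ as in (1), therefore,

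$$\lambda_1\ell_1(\eta)\le\sum_i\lambda_i\ell_i(\eta)\le\sum_i\lambda_i\ell_i(\theta)\le m\lambda_1\ell_1(\theta).$$

So $\ell_1$ satisfies (1). Apply Lemma 1 with $r=r_1$ and fix a piece $\Omega$. For $\theta\in\Omega$, only functions $\ell_1$ in

$$\mathcal G=\{\ell\in\mathcal L(K,r_1):\ \sup\nolimits_\Omega\ell\le2\inf\nolimits_\Omega\ell\}$$

contribute.

Choose $\theta_0\in\Omega$ and put

$$y_\ell=Y_\ell(\theta_0),\qquad H=\int_{\mathcal G}y_\ell y_\ell^{\top}dQ_1,\qquad \sigma(\ell)=y_\ell^{\top}H^+y_\ell,$$

where $H^+$ is the pseudoinverse. Then $\int_{\mathcal G}\sigma\,dQ_1=\operatorname{rank}H\le m$. For almost every $\ell\in\mathcal G$ the vector $y_\ell$ lies in the range of $H$, so that $\langle y_\ell,v\rangle^2\le\sigma(\ell)\,v^{\top}Hv$ for all $v$.

For $\theta\in\Omega$ and $\ell\in\mathcal G$, the vector $Y_\ell(\theta)$ is $y_\ell$ times a scalar in $[1/4,4]$. Since the determinant is linear in its first column, we get $D^2\le256\,\sigma(\ell_1)\int D^2dQ_1$. Integrating over $\ell_2,\dots,\ell_m$ yields

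$$M_{\{1\}}\le256\,\sigma(\ell_1)\,\Delta\quad\text{on }\Omega .$$

The contribution of $\Omega$ is thus at most

$$256\int_{\mathcal G}\sigma(\ell_1)\int_\Omega\frac{\int1_{\mathcal E}D^3\,dQ_2\cdots dQ_m}{M_{\{1\}}}\,d\theta\;Q_1(d\ell_1).$$

On a slice $\{\ell_1=t\}$, the projection of $\phi$ is a positive combination of the remaining projected gradients. By (2) and the induction hypothesis, the integral over $\Omega$ is at most

$$C_{m-1}r_2\cdots r_m\int_{\inf_\Omega\ell_1}^{\sup_\Omega\ell_1}\frac{dt}{t^\beta}\le C_{m-1}r_2\cdots r_m .$$

Summing over the at most $C_mr_1$ pieces completes the induction. $\square$

**Lemma 3.** *We have*

$$\int_K\sqrt\Delta\,d\theta\le C_m\prod_{i=1}^m\|Q_i\|^{1/2}r_i^{1/\beta}.\tag{3}$$

*Consequently, for any finite collection of finite measures $Q_j$ on $\mathcal L(K,r_j)$,*

$$\int_K\Big(\det\sum_j\int Y_\ell Y_\ell^{\top}dQ_j\Big)^{1/2}d\theta\le C_m\Big(\sum_j\|Q_j\|^{1/2}r_j^{1/\beta}\Big)^m.\tag{4}$$

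**Proof.** By Fubini's theorem we may choose $\phi$ so that, for $\mathbf Q$-almost every tuple with independent gradients, no coefficient in $\phi=\sum\lambda_i\nabla\ell_i$ vanishes. Let $\mathcal E_T$ consist of those tuples whose negative coefficients are exactly the ones indexed by $T$. Put

$$\Delta_T=\int_{\mathcal E_T}D^2\,d\mathbf Q,\qquad a_T=\int_{\mathcal E_T}\frac{D^3}{M_T}\,d\mathbf Q,\qquad b_T=\int_{\mathcal E_T}\frac{D^3}{M_{T^c}}\,d\mathbf Q .$$

The functions $M_T$ and $M_{T^c}$ depend on disjoint sets of the $\ell_i$, so $\int M_TM_{T^c}\,d\mathbf Q=\Delta^2$. Also, $D=0$ almost everywhere on the set where either of them vanishes. Hölder's inequality with three equal exponents now gives $\Delta_T^3\le a_Tb_T\Delta^2$. At each $\theta$, some $T$ has $\Delta_T\ge2^{-m}\Delta$. Hence

$$\sqrt\Delta\le8^{m/2}\sum_T\sqrt{a_Tb_T}.\tag{5}$$

To integrate $a_T$, fix $(\ell_i)_{i\in T}$ and use (2). On each slice the projection of $\phi$ is a positive combination of the remaining projected gradients, so Lemma 2 applies. Moreover, $\int_{\ell_i(K)}t^{-\beta}dt\le r_i^{2-\beta}$. Therefore

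$$\int_Ka_T\,d\theta\le C_m\prod_{i\in T}\|Q_i\|r_i^{2-\beta}\prod_{i\notin T}r_i .$$

Using $-\phi$, we obtain the same bound for $b_T$ with $T$ and $T^c$ interchanged. Since $(3-\beta)/2=1/\beta$ for $\beta=1,2$, (3) follows from (5) and the Cauchy–Schwarz inequality.

For $\mathbf j=(j_1,\dots,j_m)$, let $\Delta_{\mathbf j}$ be formed from $Q_{j_1},\dots,Q_{j_m}$. By the Cauchy–Binet formula, the determinant in (4) equals $\sum_{\mathbf j}\Delta_{\mathbf j}/m!$. Its square root is at most $\sum_{\mathbf j}\sqrt{\Delta_{\mathbf j}}$, and (4) follows. $\square$

We can now answer our question. From here on, $C$ denotes constants that may depend on $\nu$ and $A$, but not on $R$ or the sample size.

**Theorem 4.** *Let $A\subset\Theta$ be nonempty and open, and assume that its Shtarkov distribution exists. Then, for $R\ge e$,*

$$J(A_R)\le C(\log R)^{d/2}.\tag{6}$$

*If $A$ is also bounded, then*

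$$J(A_R)\le C\,\Psi_\tau(R)^d,\tag{7}$$

*and in particular $J(A_R)=o((\log R)^{d/2})$.*

**Proof.** We begin with bounded $A$. By convexity, $k$ is bounded below on $A$. It is also bounded above. Otherwise some sequence of densities $p_{\theta_n}\le F$ would tend to zero pointwise, contradicting dominated convergence. Put

$$h(x)=\sup_{\theta\in A}\langle\theta,x\rangle,\qquad Q=e^h\nu,\qquad \ell_x(\theta)=1+h(x)-\langle\theta,x\rangle.\tag{8}$$

Since $k$ is bounded, $C^{-1}q\le Q\le Cq$. For $\theta\in A$ we have, in the semidefinite order,

$$k''(\theta)\preceq\int xx^{\top}p_\theta\,d\nu\preceq C\int xx^{\top}e^{-\ell_x(\theta)}dQ\preceq C\int\frac{\nabla\ell_x\nabla\ell_x^{\top}}{\ell_x(\theta)^4}\,dQ .$$

On $A_R$, and hence on its convex hull $K$,

$$1+|x|/R\le\ell_x\le1+|x|\operatorname{diam}A .$$

Thus $\max_K\ell_x/\min_K\ell_x\le C\min(R,1+|x|)$.

Divide the sample space into the shells

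$$\mathcal X_0=\{|x|\le e\},\qquad \mathcal X_j=\{2^{j-1}<\log|x|\le2^j\},\quad j\ge1.\tag{9}$$

Choose the integer $s$ with $2^s\le\log R<2^{s+1}$, and merge all shells with $j>s$ into one, numbered $s+1$. On the $j$th shell $\ell_x\in\mathcal L(K,C2^j)$, and for $j\ge1$ the shell has $Q$-mass at most $C\tau(2^{j-1})$. By (4) with $\beta=2$,

$$J(A_R)\le C\Big(1+\sum_{j=0}^s\sqrt{2^j\tau(2^j)}\Big)^d\le C\,\Psi_\tau(R)^d,$$

where the last step uses the monotonicity of $\tau$. Since $\tau(u)\to0$, we have $\Psi_\tau(R)=o(\sqrt{\log R})$.

Next let $A$ be arbitrary. Discard the null set where $F=\infty$, and put

$$g_x(\theta)=\log\frac{F(x)}{p_\theta(x)}\ge0,\qquad c=\log(2S),\qquad U_\theta=\{x:g_x(\theta)\le c\},\qquad\theta\in A.$$

The complement of $U_\theta$ has $P_\theta$-probability at most $1/2$, so $q(U_\theta)\ge1/(2S)$. Each $U_\theta$ is the preimage of a half-space under $x\mapsto(x,\log F(x))$. Empirical measures converge uniformly over half-spaces [10], so some finite sample $z_1,\dots,z_s$ from $q$ meets every $U_\theta$. The sets $A^i=\{\theta\in A:g_{z_i}(\theta)\le c\}$ therefore cover $A$.

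As $0\le\min_ig_{z_i}\le c$ on $A$, the function $k(\theta)-\max_i\langle\theta,z_i\rangle$ is bounded there. Consequently,

$$|k(\theta)-k(\eta)|\le C(1+|\theta-\eta|),\qquad\theta,\eta\in A.\tag{10}$$

Fix $i$ and now set $\ell_x=1+c+g_x-g_{z_i}$. This function is affine with gradient $z_i-x$, and $1+g_x\le\ell_x\le1+c+g_x$ on $A^i$. Hence, on $A^i$,

$$k''\preceq S\int(x-z_i)(x-z_i)^{\top}e^{-g_x}dq\preceq C\int\frac{\nabla\ell_x\nabla\ell_x^{\top}}{\ell_x^4}\,dq .$$

For $\theta\in A_R$ and $x\ne0$, the point $\eta=\theta+x/(2R|x|)$ lies in $A$. By (10),

$$g_x(\theta)\ge g_x(\theta)-g_x(\eta)\ge\frac{|x|}{2R}-C .$$

It follows that $\ell_x\ge\max\{1,C^{-1}(1+|x|/R)\}$ on the convex hull $K$ of $A^i\cap A_R$. The oscillation of $\ell_x$ on $K$ is at most $2R|x-z_i|\le CR^2(1+|x|/R)$. Thus $\ell_x\in\mathcal L(K,C\log R)$ for every $x$. Applying (4) with $\beta=2$ and summing over $i$ proves (6). $\square$

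**Corollary 5.** *Let $A\subset\Theta$ be nonempty, open and bounded.*

*(i) If the Shtarkov distribution exists and*

$$\int_1^\infty\sqrt{\tau(u)/u}\,du<\infty,\tag{11}$$

*then the Jeffreys distribution exists. Condition (11) holds if $\int(\log^+|x|)^{1+\varepsilon}dq<\infty$ for some $\varepsilon>0$.*

*(ii) Among the NEF's generated by $\nu_s=(1+|x|)^{-s}\nu$, $s\in\mathbb R$, at most one has a Shtarkov but no Jeffreys distribution on $A$.*

**Proof.** Part (i) follows from (7) and Markov's inequality. For (ii), note that all $\nu_s$ have the same $\Theta$. By the beginning of the preceding proof, the Shtarkov distribution exists exactly when $\int e^hd\nu_s<\infty$. If this holds at $s$, then at every $s'>s$ the Shtarkov distribution has a moment of order $s'-s$, and (i) applies. $\square$

Part (ii) offers an explanation, in every dimension, of the observation in [1] that the two integrals converge or diverge together for the families usually encountered.

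**Remark 6.** Boundedness cannot be dropped from (i). Take the compound Poisson law with Lévy measure $\sum_{n\ge1}n^{-2}\delta_{e^{-n}}$, and $A=(-\infty,0)$. Then $F\le e^2$ on the support, so $q$ has moments of all orders. However, $k''\ge n^{-2}e^{-2n-1}$ on $[-e^n,-e^{n-1}]$, so $J(A)=\infty$.

## 3. The minimax regret up to the boundary

We use Rissanen's formula in the following form [7], [3, Chapter 7]. Let $K\subset\Theta$ be compact and convex with nonempty interior. Let $S_n^\circ(K)$ be the integral of the maximized likelihood over those samples whose maximum likelihood estimate lies in $K$. Then

$$S_n^\circ(K)\sim(n/2\pi)^{d/2}J(K),\qquad n\to\infty.\tag{12}$$

The case $\beta=1$ of Lemma 3 extends this to sets that reach the boundary of $\Theta$. Neither steepness nor smoothness of the boundary is assumed.

**Theorem 7.** *Let $A\subset\Theta$ be nonempty, open, bounded and convex. Assume that its Shtarkov distribution exists and that $\int_1^\infty\sqrt{\tau(u)}\,du<\infty$. Then $J(A)<\infty$ and*

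$$\log S_n(A)=\frac d2\log\frac n{2\pi}+\log J(A)+o(1).$$

**Proof.** Corollary 5 gives $J(A)<\infty$. Take $R$ large and put $B=A\setminus A_R$. If the supremum of a likelihood over $A$ exceeds its supremum over $B$, then it is attained in $A_R$, at a point which by concavity is the maximum likelihood estimate. Hence

$$S_n^\circ(A_R)\le S_n(A)\le S_n^\circ(A_R)+S_n(B).$$

By (12), it suffices to prove

$$\lim_{R\to\infty}\limsup_{n\to\infty}n^{-d/2}S_n(B)=0.\tag{13}$$

*Reduction to binary data.* Use the notation (8). Draw $Z_1,\dots,Z_N$ independently from $Q/\|Q\|$, write $\ell_i=\ell_{Z_i}$, and accept $Z_i$ with probability $\rho_i=e^{-\ell_i(\theta)}$. The accepted values are independent with law $P_\theta$. The overall acceptance rate is $e^{k(\theta)-1}/\|Q\|$, which is at least some $\alpha>0$ on $A$. Take $N=\lceil2n/\alpha\rceil$ and $n\ge4$. By Chebyshev's inequality, at least $n$ values are accepted with probability at least $1/2$.

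Given the $Z_i$, the acceptance pattern $b\in\{0,1\}^N$ has probability $f_b(\theta)=\prod_i\rho_i^{b_i}(1-\rho_i)^{1-b_i}$. Consider the measure on pairs $(Z,b)$ obtained by replacing $f_b(\theta)$ with $\sup_Bf_b$. Restrict it to patterns with at least $n$ acceptances, and map each pair to its first $n$ accepted values. The image dominates $\frac12P_\theta^{\otimes n}$ for every $\theta\in B$. Taking the supremum of the densities over a countable dense subset of $B$, we obtain

$$S_n(B)\le2\,E\sum_b\sup_Bf_b .\tag{14}$$

*A covering bound.* Fix the $Z_i$ and define

$$G(\theta)=NI+\sum_i\frac{Z_iZ_i^{\top}}{\ell_i(\theta)^2},\qquad\|v\|_\theta^2=v^{\top}G(\theta)v .$$

If $\|v\|_\theta\le1/2$, then $\ell_i(\theta+v)/\ell_i(\theta)\in[1/2,3/2]$, so the norms at $\theta$ and $\theta+v$ agree within a factor $2$.

On $A$, the function $\log f_b$ is concave with gradient $s_b=\sum_i(b_i-\rho_i)Z_i/(1-\rho_i)$. Let $\theta\in A$ and $\|v\|_\theta=1/4$, and put $t_i=\langle Z_i,v\rangle/(1-\rho_i)$. Since $\rho_i\le1/e$, we have $\sum t_i^2/\ell_i^2\le1/4$, and in particular $|t_i|\le\ell_i/2$. Using $e^{-\ell/2}\le3/\ell^2$, we find

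$$\sum_bf_b(\theta)e^{\langle s_b,v\rangle}\le\exp\sum_i\rho_i(e^{t_i}-1-t_i)\le\exp\sum_it_i^2e^{-\ell_i/2}\le e .$$

The $\|\cdot\|_\theta$-ball of radius $\delta=1/(4\sqrt d)$ lies in the convex hull of $2d$ such vectors $v$. The tangent inequality for $\log f_b$ therefore gives

$$\sum_b\sup\{f_b(\eta):\eta\in A,\ \|\eta-\theta\|_\theta\le\delta\}\le2de.\tag{15}$$

Choose a maximal disjoint family of ellipsoids $\{\eta:\|\eta-\theta\|_\theta\le\delta/5\}$ with centres $\theta\in B$. By the comparison of norms, the corresponding ellipsoids of radius $\delta$ cover $B$, and the integral of $\sqrt{\det G}$ over each small ellipsoid is at least $1/C_d$. The small ellipsoids lie in the $N^{-1/2}$-neighbourhood $B_N$ of $B$ and in the compact convex set

$$K=\{\theta:\operatorname{dist}(\theta,A)\le1,\ \ell_i(\theta)\ge1/2\text{ for all }i\}.$$

Combining this with (14) and (15) gives

$$S_n(B)\le C\,E\int_{K\cap B_N}\sqrt{\det G}\,d\theta.\tag{16}$$

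*The volume.* Let $Q_j$ put unit mass on $2\ell_i$ for each $Z_i$ in the shell $\mathcal X_j$ of (9), and let $N_j$ be the number of these $Z_i$. Add to $Q_0$ a mass $N$ at each of the $d$ functions $C_0+\theta_a$, where $C_0$ is a large constant. Then $Q_j$ is carried by $\mathcal L(K,C2^j)$. With $\beta=1$ we have $G\preceq C\sum_j\int Y_\ell Y_\ell^{\top}dQ_j$ on $K$, and hence

$$\sqrt{\det G}\le C\sum_{\mathbf j}\sqrt{\Delta_{\mathbf j}} .$$

Put $\pi_0=1$ and $\pi_j=Q(\mathcal X_j)/\|Q\|$ for $j\ge1$. Suppose that each $j\ge1$ occurs $s_j$ times in $\mathbf j$. Then $\Delta_{\mathbf j}=0$ unless $N_j\ge s_j$ for all $j\ge1$. In the latter case $N_j^{s_j}\le d^{s_j}(N_j)_{s_j}$, where $(\cdot)_s$ is the falling factorial. The multinomial factorial moments satisfy

$$E\prod_{j\ge1}(N_j)_{s_j}\le\prod_{j\ge1}(N\pi_j)^{s_j}.$$

Since $\|Q_0\|\le(d+1)N$, (3) and Jensen's inequality give

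$$E\int_K\sqrt{\Delta_{\mathbf j}}\,d\theta\le CN^{d/2}\prod_{a=1}^d2^{j_a}\sqrt{\pi_{j_a}} .$$

Each shell is bounded, so we also have $\sqrt{\Delta_{\mathbf j}}\le C_{\mathbf j}N^{d/2}$ on $K$, with $C_{\mathbf j}$ independent of $R$, $N$ and the $Z_i$. Now (16) yields

$$\limsup_{n\to\infty}n^{-d/2}S_n(B)\le C\sum_{\mathbf j}\min\Big\{\prod_{a=1}^d2^{j_a}\sqrt{\pi_{j_a}},\ C_{\mathbf j}|\overline B|\Big\}.$$

The tail condition implies $\sum_j2^j\sqrt{\pi_j}<\infty$. As $R\to\infty$, we have $|\overline B|\to|\partial A|=0$. Dominated convergence proves (13). $\square$

A finite Shtarkov moment of $(\log^+|X|)^{2+\varepsilon}$ is enough for the tail condition of Theorem 7. We do not know whether that condition can be weakened to (11).

## 4. Constructions of classes of i.d. NEF's attaining bound (7)

Throughout this section $A=(-1,0)^d$. We first show that the two classes of [1] attain (7), and then treat an arbitrary prescribed tail.

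**Class 1:**

Here $V(\mu)\asymp(\mu\log\mu)^2$ as $\mu\to\infty$. Choose the generating measure $\nu$ on $[0,\infty)$ to be a probability with $\sup\Theta=0$. Then

$$|\theta|=\int_\mu^\infty\frac{dt}{V(t)},\qquad|k(\theta)|=\int_\mu^\infty\frac{t\,dt}{V(t)},\qquad\nu(x>y)\le2|k(-1/y)|,$$

the last by Markov's inequality applied to $1-e^{-x/y}$. Thus $\log(1/|\theta|)\sim\log\mu$ and, since $F$ is bounded on the support, $\tau(u)=O(1/u)$. For $d$ independent copies we obtain $J(A_R)\asymp(\log\log R)^d$ and $\Psi_\tau(R)=O(\log\log R)$. Both sides of (7) have the same order.

**Class 2:**

Here $V(\mu)\asymp(\mu\log\mu\log\log\mu)^2$. The same computation gives $\tau(u)=O(1/(u\log^2u))$, and both sides of (7) have order $(\log\log\log R)^d$. Since $\int\log^+|x|\,dq<\infty$ for this class, one cannot take $\varepsilon=0$ in Corollary 5.

These classes diverge far more slowly than (6) permits. The next theorem covers the remaining range. Its assumption $\tau_0(u)\ge u^{-2}$ costs nothing, because replacing $\tau_0$ by $\max(\tau_0,u^{-2})$ increases $\Psi_{\tau_0}$ by at most $2$.

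**Theorem 8.** *Let $d\ge1$, and let $\tau_0:[1,\infty)\to(0,1]$ be nonincreasing, tend to zero, and satisfy $\tau_0(u)\ge u^{-2}$. There is an i.d. NEF on $\mathbb R^d$ whose Shtarkov distribution on $A$ exists and for which*

$$\tau\le C\tau_0\qquad\text{and}\qquad\limsup_{R\to\infty}\frac{J(A_R)}{\Psi_{\tau_0}(R)^d}>0 .$$

*In particular, no tail bound violating (11) guarantees a Jeffreys distribution. Moreover, for every positive function $\varepsilon(R)\to0$, some i.d. NEF with a Shtarkov distribution on $A$ has $J(A_R)\ge\varepsilon(R)(\log R)^{d/2}$ for arbitrarily large $R$.*

**Proof.** For $j\ge0$, let $t_j$ be the largest integer power of $2$ not exceeding $\tau_0(2^{j+2})$, and put $a_j=t_j-t_{j+1}$. Define

$$\Pi=\sum_{n\ge1}w_n\delta_{e^n},\qquad w_n=2^{-j}a_j\quad\text{for }2^j\le n<2^{j+1}.$$

Its mass is $t_0\le1$. Let $\nu$ be the law of $d$ independent compound Poisson variables $X_i$ with Lévy measure $\Pi$. On $A$,

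$$k(\theta)=\sum_{i=1}^d\kappa(\theta_i),\qquad\kappa(\xi)=\sum_nw_n\big(\exp(\xi e^n)-1\big)\in[-1,0].$$

Hence $F\le e^d$ on the support. So $q$ exists and $q\le e^d\nu$.

By subadditivity, $\nu(X_i>y)\le\int\min(1,x/y)\,\Pi(dx)$. Taking $y=e^u/d$ gives

$$\tau(u)\le C\big(\Pi(x>e^{u/2})+e^{-u/2}\big).$$

Atoms with $n>u/2$ belong to blocks $j$ with $2^{j+2}>u$, whose total mass is at most $\tau_0(u)$. Also $e^{-u/2}\le3u^{-2}\le3\tau_0(u)$. Thus $\tau\le C\tau_0$.

On $[-e^{-n},-e^{-n-1}]$ we have $\kappa''\ge w_ne^{2n-1}$, so this interval contributes at least $\sqrt{w_n}/3$ to $\int\sqrt{\kappa''}$. For $\log R=2^{s+1}$ with $s$ large, it follows that

$$J(A_R)^{1/d}\ge\frac13\sum_{n<2^{s+1}}\sqrt{w_n}=\frac13\sum_{i=0}^s\sqrt{2^ia_i}.\tag{17}$$

There are infinitely many $s$ with $a_s>0$. For each of them $t_s\le2a_s$, and therefore $t_j\le2\sum_{i=j}^sa_i$ for all $j\le s$. Using $t_0\ge1/32$ and the monotonicity of $\tau_0$, we get

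$$\Psi_{\tau_0}(R)\le C\sum_{j=0}^s\sqrt{2^jt_j}\le C\sum_{i=0}^s\sqrt{a_i}\sum_{j=0}^i2^{j/2}\le C\sum_{i=0}^s\sqrt{2^ia_i}.$$

Together with (17), this proves the main assertion. If $\tau_0$ violates (11), then $\Psi_{\tau_0}(R)\to\infty$, so $J(A)=\infty$.

Finally, $\Psi_{\tau_0}(R)\ge\sqrt{\tau_0(\log R)\log R}$. The last assertion follows on choosing $\tau_0$ to decrease so slowly that $\tau_0(\log R)^{d/2}/\varepsilon(R)\to\infty$. $\square$
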